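# Where $k$-Mixup Crosses Between Clusters: Sharp Rates and Limit Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-mixup method trains on interpolations between optimally matched points of two random batches of size $k$. For two smooth clusters, Greenewald et al. located the cross-cluster matches up to a tolerance that does not depend on $k$. We show that for connected clusters the tolerance tends to zero, and we find its rate. For smooth clusters in $\mathbb R^d$, $d\ge2$, the squared length of the longest cross-cluster match exceeds the squared gap by $O_P(k^{-1/(d+1)})$. When the closest pair is unique and nondegenerate, this excess has an explicit limit law, and the endpoints fill two explicit parabolic caps. The sharp exponent is $1/(2d)$ for Lipschitz clusters and $1/d$ for closed manifolds of dimension $d\ge3$. For any number of clusters, however close, the cross-cluster counts form an exact minimum-cost flow with high probability. As an application we expand the $k$-mixup loss for large $k$. The main tool is a sharp uniform bound on the dual potentials of the matching within each cluster.

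## 1 Introduction

Mixup (Zhang et al., 2018) augments a training set with convex combinations of randomly paired examples. The $k$-mixup method of Greenewald, Gu, Yurochkin, Solomon and Chien (2023), cited below as [G], chooses the pairs by optimal transport between two batches of size $k$. On clustered data, most pairs then stay inside a cluster. The few that cross determine what the model is taught in the gaps.

The cluster theory of [G] has two parts. For well-separated clusters, the expected fraction of crossing pairs is $O(k^{-1/2})$ [G, Theorem 3.4]. For two smooth clusters of radii $R_A,R_B$ at distance $D$, with high probability each endpoint of a crossing pair is within $(1+\epsilon)D$ of the opposite cluster, where $\epsilon=\max(R_A,R_B)^2/D^2$ [G, Theorem 3.5]. This tolerance does not shrink with $k$. For two balls of radius $R>2D$, it excludes no point at all.

We show that the correct tolerance is of order $k^{-1/(d+1)}$. The leading order of the matching cost cannot detect this scale. Moving the roughly $\sqrt k$ crossing pairs within such a window changes the cost by about $k^{1/2-1/(d+1)}$, while for $d\ge3$ the other pairs cost about $k^{1-2/d}$. We therefore work with the dual problem. The results are:

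- **Location of the crossings (main results).**
  - We find the sharp localization exponents for Lipschitz clusters, smooth clusters with boundary, and closed manifolds (Theorem 3.4).
  - For smooth full-dimensional clusters with a nondegenerate closest pair, we find the limit law of the longest crossing and the limit shape of the endpoints (Theorem 3.6).
- **Number of crossings.** The counts solve a minimum-cost flow problem. This gives the exact constant in front of $k^{-1/2}$ and corrects the count in [G] for three or more clusters (Theorem 3.3).
- **Manifold support.** For $d\ge3$, all points mixed within a smooth $d$-dimensional cluster lie within $O_P(k^{-1/d})$ of it (Proposition 3.2).
- **Regularization.** The leading regularizer lives on finitely many segments when $d\le3$, and is a weighted Laplacian when $d\ge5$ (Theorem 4.1).

**Related works.** When the clusters are single points, limit laws for the cost and the plan are known (Sommerfeld and Munk, 2018; Klatt et al., 2022), and the limit in Theorem 3.3 is of that type. Staudt et al. (2022) and Hundrieser et al. (2022) explain how connectedness of the support governs the potentials and the limit law of the cost. Appendix B uses a discrete form of the familiar fact that potentials of the identity coupling are constant along rectifiable paths. Ford (2026) quantifies uniqueness of potentials, and González-Sanz et al. (2026) obtain fast rates for empirical potentials in a regular one-sample setting. Boïté et al. (2026) and Jeon (2026) study convergence of the expected minibatch plan. To our knowledge, no earlier work gives a rate or a limit shape for the cross-cluster matches.

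Uniform displacement bounds in terms of the cost require connected support (Jylhä and Rajala, 2016). For uniform points on the flat torus, Goldman, Koch and Trevisan (2026) prove nearly optimal displacement bounds, which are much smaller than ours. With several clusters such bounds fail even for the within-cluster matches, and our rate is optimal (Theorem 3.4).

The limit problem in Theorem 3.6 is an optimal partial transport problem in the sense of Caffarelli and McCann (2010) and Figalli (2010), which we solve explicitly. Our bound on the potentials borrows two ideas: expansion along alternating paths, used for random assignment by Talagrand (1995), and the level-set iteration of Stampacchia (1965).

## 2 $k$-Mixup on Clustered Data

**Clusters.** Throughout, $\mu=\sum_{i=1}^m p_i\mu_i$ is a mixture of probability measures on $\mathbb R^M$ with all $p_i>0$. The supports $K_i$ of the $\mu_i$ are compact and pairwise disjoint, and any two points of $K_i$ are joined in $K_i$ by a path of finite length. A set with several such components counts as several clusters. Put $K=\bigcup_iK_i$ and $D_{ij}=\operatorname{dist}(K_i,K_j)$, so that $D_{ii}=0$. A *closest pair* is a point of $K_i\times K_j$ attaining $D_{ij}$.

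**Matchings.** The batches $X=(x_l)_{l\le k}$ and $Y=(y_l)_{l\le k}$ are independent i.i.d. samples from $\mu$, with $k\ge2$. A permutation $\sigma$ minimizes $\sum_l|x_l-y_{\sigma(l)}|^2$, with ties broken in any measurable way. Each *match* $(x,y)=(x_l,y_{\sigma(l)})$ produces the mixed point $\lambda x+(1-\lambda)y$, where $\lambda\sim\mathrm{Beta}(\alpha,\alpha)$.

A match and its endpoints are called *inner* if both endpoints lie in one cluster. The other matches are *crossings*. For $i\ne j$, let $N_{ij}$ count the matches in $K_i\times K_j$, and let $N=\sum_{i\ne j}N_{ij}$. Define the largest excesses

$$H_{ij}=\max\{|x-y|^2-D_{ij}^2:\ (x,y)\in K_i\times K_j\text{ is a match}\},\qquad H=\max_{i\ne j}H_{ij},$$

with $\max\emptyset=0$. For two clusters, the conclusion of [G, Theorem 3.5] holds with any $\epsilon>H/(2D^2)$.

**Potentials.** By linear programming duality there are functions $u$ on $X$ and $v$ on $Y$ such that

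$$u(x)-v(y)\le|x-y|^2,\quad\text{with equality on matches.}\tag{1}$$

Fix any measurable choice, and put

$$\bar u_i=\max_{X\cap K_i}u,\qquad \omega=\max_i\Big(\bar u_i-\min_{Y\cap K_i}v\Big)_+,$$

where $i$ ranges over the clusters that meet both batches. Then $\omega\le(\operatorname{diam}K)^2$ and $H_{ii}\le\omega$. Since $u(x)\ge v(y)$ on matches, for $x\in X\cap K_i$ and $y\in Y\cap K_j$ we have

$$\begin{aligned}&u(x)\le\bar u_i, &&v(y)\ge\bar u_j-\omega,\\ &u(x)\ge\bar u_i-\omega\ \text{ if $x$ is inner},\qquad &&v(y)\le\bar u_j\ \text{ if $y$ is inner}.\end{aligned}\tag{2}$$

Hence, for any match $(x,y)\in K_i\times K_j$ and any inner points $\tilde x\in X\cap K_i$ and $\tilde y\in Y\cap K_j$,

$$|x-y|^2\le\bar u_i-\bar u_j+\omega\le|\tilde x-\tilde y|^2+2\omega.\tag{3}$$

**Notation.** Constants $c,C>0$ may change from line to line and never depend on $k$. We write $W_k=O_P(r_k)$ if $W_k/r_k$ is bounded in probability as $k\to\infty$, and $W_k\asymp_Pr_k$ if $r_k/W_k$ is too. The dimension $d$ is at least $2$, and

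$$\delta_k=k^{-1/d}\quad(d\ge3),\qquad\delta_k=k^{-1/2}\log k\quad(d=2).$$

## 3 Sharp Manifold & Cluster Preservation

### 3.1 Manifold support

Our rates depend on the intrinsic dimension of the clusters.

**Definition 3.1.** A cluster is *$d$-regular* if $\mu_i$ is the image, under a Lipschitz map $\Phi_i:[0,1]^d\to\mathbb R^M$, of a probability measure whose density is bounded above and below by positive constants. It is a *smooth $d$-cluster* if $K_i$ is a compact connected $d$-dimensional $C^2$ submanifold, possibly with boundary, on which $\mu_i$ has a density bounded above and below by positive constants.

Smooth $d$-clusters are $d$-regular (Appendix A.3).

**Proposition 3.2.** *If all clusters are $d$-regular, then $(\mathbb E\,\omega^2)^{1/2}\le C\delta_k$. In particular, the longest inner match has length $O_P(\delta_k^{1/2})$. If $K_i$ is a smooth $d$-cluster, then the largest distance from $K_i$ of a point mixed from an inner match of $K_i$ has expectation at most $C\delta_k$.*

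The proof is in Appendix A. By comparison, [G, Proposition 3.2] keeps a fraction $1-\delta$ of the mixed points within a fixed distance of a single manifold. In that setting Proposition 3.2 controls all of them, with a rate. The next subsection uses the fact that $\delta_k=o(k^{-1/(d+1)})$.

### 3.2 Clustered distributions

We first count the crossings. Let $B_i=\#(X\cap K_i)-\#(Y\cap K_i)$. By the central limit theorem,

$$B/\sqrt k\Rightarrow Z\sim\mathcal N\big(0,\,2(\operatorname{diag}p-pp^\top)\big).$$

For $b\in\mathbb R^m$ with zero sum, a *flow for $b$* is a nonnegative array $(F_{ij})_{i\ne j}$ with $\sum_j(F_{ij}-F_{ji})=b_i$. Its cost is $\sum D_{ij}^2F_{ij}$. We call the clusters *tie-free* if every $b$ has a unique minimum-cost flow $F(b)$. This holds for $m=2$, and whenever no signed sum of the $D_{ij}^2$ around a cycle of three or more distinct clusters vanishes.

**Theorem 3.3.** *For each $\eta>0$ there are $c,C>0$ such that, with probability at least $1-Ce^{-ck}$,*

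*(a) $H_{ij}\le\eta$ for all $i,j$, and*

*(b) $(N_{ij})$ is exactly a minimum-cost flow for $B$.*

*Moreover, $\mathbb EN^2\le Ck$. If the clusters are tie-free, then $(N_{ij})/\sqrt k\Rightarrow F(Z)$ and $\mathbb EN_{ij}/\sqrt k\to\mathbb EF_{ij}(Z)$.*

The proof is in Appendix B. Connectedness replaces the separation hypothesis of [G], and no density is needed. For two clusters, the expected fraction of crossings is asymptotic to $2\sqrt{p_1p_2/(\pi k)}$.

For $m\ge3$, the identity $N=\frac12\sum_i|B_i|$ of [G, Lemma 3.3] can fail, because relaying through a third cluster may be cheaper. For point clusters at $0,1,2$, the batches $\{0,1\}$ and $\{1,2\}$ produce two crossings, whereas the identity predicts one. The effect persists for large $k$. For $m$ equally weighted point clusters on a line, Theorem 3.3 gives

$$\frac{\mathbb EN}{\sqrt k}\to\frac2{\sqrt\pi}\sum_{j=1}^{m-1}\sqrt{\tfrac jm\big(1-\tfrac jm\big)}.$$

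This grows linearly in $m$, while the constant derived in [G, Theorem 3.4] is $\sqrt{(m-1)/2}$. The order $k^{-1/2}$ of the fraction is unaffected.

Next we find the rate in part (a).

**Theorem 3.4.** *Let $m\ge2$.*

*(a) If all clusters are $d$-regular, then $H=O_P(k^{-1/(2d)})$.*

*(b) If all are smooth $d$-clusters, then $H=O_P(k^{-1/(d+1)})$.*

*(c) If all are smooth $d$-clusters without boundary, then $H=O_P(\delta_k)$.*

*These bounds hold with $\asymp_P$ for two uniformly distributed clusters in the following cases: (a) the cubes $[-1,0]^d$ and $[1,2]^d$; (b) two disjoint closed unit balls in $\mathbb R^d$; (c) the boundaries of two such balls in $\mathbb R^{d+1}$, for $d\ge3$. In the last example $H_{11}\asymp_Pk^{-1/d}$ as well, so the first two bounds of Proposition 3.2 are sharp for $d\ge3$.*

The proof is in Appendix C. Its lower bounds apply already to the distance from an endpoint to the opposite cluster, so the exponents are also sharp for the tolerance $\epsilon$ of [G].

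Finally we identify the limit in the full-dimensional setting of [G, Theorem 3.5]. Let $M=d$, let all clusters be smooth $d$-clusters, and let the density $\rho$ of $\mu$ be continuous on $K$. Fix $i\ne j$, and suppose $K_i\times K_j$ has a unique closest pair $(a,a')$. Primes will refer to $K_j$.

Put $D=D_{ij}$ and $\mathbf n=(a'-a)/D$. Near $a$ and $a'$, the boundaries are graphs $a+s-\varphi(s)\mathbf n$ and $a'+s'+\varphi'(s')\mathbf n$ over $\mathbf n^\perp\cong\mathbb R^{d-1}$. Set

$$P=I+D\nabla^2\varphi(0),\qquad P'=I+D\nabla^2\varphi'(0),\qquad Q(s,s')=s\cdot Ps+s'\cdot P's'-2s\cdot s'.$$

The form $Q$ is the second-order part of the squared distance between the boundaries, so $Q\ge0$. The pair is *nondegenerate* if $Q$ is positive definite. This holds, for example, if both clusters are convex and one has positive curvature at its closest point.

**Lemma 3.5.** *For a nondegenerate pair, there is exactly one choice of $\theta>0$ and symmetric positive definite $T$ such that*

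$$P-T=\theta\,(TP'T-T),\qquad\theta=\frac{\rho(a')}{\rho(a)}\det T.\tag{4}$$

*The matrix $G=P-T$ is positive definite.*

Let $|\mathbb B^{d-1}|$ be the volume of the unit ball in $\mathbb R^{d-1}$. For $z\ge0$ define

$$\kappa=\frac{\rho(a)\,|\mathbb B^{d-1}|}{(d+1)D\sqrt{\det G}}\Big(\frac\theta{1+\theta}\Big)^{\frac{d+1}2},\qquad\Lambda(z)=\Big(\frac z\kappa\Big)^{\frac2{d+1}},$$

$$g_z(s)=\frac{\theta\Lambda(z)}{1+\theta}-s\cdot Gs,\qquad g_z'(s')=\frac{g_z(T^{-1}s')}\theta .$$

With $h=k^{-1/(d+1)}$, give points $x\in K_i$ near $a$ and $y\in K_j$ near $a'$ the coordinates $\xi=(s,\tau)$ and $\xi'=(s',\tau')$ in $\mathbb R^{d-1}\times[0,\infty)$ defined by

$$x=a+\sqrt h\,s-\Big(\varphi(\sqrt h\,s)+\frac{h\tau}{2D}\Big)\mathbf n,\qquad y=a'+\sqrt h\,s'+\Big(\varphi'(\sqrt h\,s')+\frac{h\tau'}{2D}\Big)\mathbf n.\tag{5}$$

The limiting caps are $A_z=\{0\le\tau\le g_z(s)\}$ and $A_z'=\{0\le\tau'\le g_z'(s')\}$.

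**Theorem 3.6.** *Suppose the closest pair is unique and nondegenerate, and let $z_k=N_{ij}/\sqrt k$. The following limits hold in probability, with maxima and sums taken over the matches in $K_i\times K_j$.*

*(a) $k^{1/(d+1)}H_{ij}-\Lambda(z_k)\to0$.*

*(b) Asymptotically, every such match joins the two caps and obeys $s'=Ts$:*

$$\max\Big[\,|s'-Ts|+(\tau-g_{z_k}(s))_++(\tau'-g'_{z_k}(s'))_+\Big]\to0.$$

*(c) The endpoints fill the caps uniformly. For bounded continuous $\chi$,*

$$\frac1{\sqrt k}\sum\chi(\xi)-\frac{\rho(a)}{2D}\int_{A_{z_k}}\chi\to0,\qquad\frac1{\sqrt k}\sum\chi(\xi')-\frac{\rho(a')}{2D}\int_{A'_{z_k}}\chi\to0.$$

*For tie-free clusters, therefore, $k^{1/(d+1)}H_{ij}\Rightarrow\Lambda(F_{ij}(Z))$. For two clusters, with $Z_0$ standard normal,*

$$k^{1/(d+1)}H\ \Rightarrow\ \Big(\frac{\sqrt{2p_1p_2}\,|Z_0|}{\kappa}\Big)^{2/(d+1)}.$$

The lemma and the theorem are proved in Appendix D. The crossings thus form a tube of radius of order $k^{-1/(2d+2)}$ around the segment $[a,a']$. For two balls of radius $R$ with $\rho(a)=\rho(a')$, the solution of (4) is $\theta=1$ and $T=I$, so $G=(D/R)I$. Unequal densities or curvatures make the tube widen or narrow across the gap, according to $T$.

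## 4 Regularization Expansions for Large $k$

Theorem 4.1 of [G] expands the loss in the mixing weight, with coefficients given by moments of an unevaluated matching distribution. We fix $\alpha$ and expand in $k$, which gives explicit leading terms. We continue to draw the batches from $\mu$.

Give cluster $i$ the target vector $\mathbf t_i$. For a fixed model $f$, let $L(x,\mathbf t)=\ell(f(x),\mathbf t)$ be continuous, with each $L_i=L(\cdot,\mathbf t_i)$ of class $C^2$ on $\mathbb R^M$. For $(x,y)\in K_i\times K_j$ put

$$\Gamma(x,y)=\mathbb E_\lambda L\big(\lambda x+(1-\lambda)y,\ \lambda\mathbf t_i+(1-\lambda)\mathbf t_j\big)-\tfrac12L_i(x)-\tfrac12L_j(y).$$

Every sample point is matched once. So the expected $k$-mixup loss and the unmixed risk differ by

$$\mathcal E^{mix}_k(f)-\mathcal E^{std}(f)=\mathbb E\,\frac1k\sum_l\Gamma(x_l,y_{\sigma(l)})=\mathcal R_k^{cross}+\mathcal R_k^{in},$$

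where the two terms collect the crossings and the inner matches.

**Theorem 4.1.** *(a) If the clusters are tie-free and each $K_i\times K_j$ with $i\ne j$ has a unique closest pair $(a_{ij},a_{ji})$, then*

$$\sqrt k\,\mathcal R_k^{cross}\to\sum_{i\ne j}\mathbb E[F_{ij}(Z)]\ \Gamma(a_{ij},a_{ji}).$$

*(b) If the clusters are $d$-regular, then $|\mathcal R_k^{in}|\le C\delta_k^2$.*

*(c) If $M=d\ge5$ and $\mu$ has a density $\rho$, then*

$$k^{2/d}\,\mathcal R_k^{in}\to-\frac{\alpha\,\beta_d}{4d(2\alpha+1)}\sum_i\int_{K_i}\rho^{1-2/d}\,\Delta L_i\,dx,$$

*where $\beta_d$ is the constant of quadratic bipartite matching.*

The proof is in Appendix E. Part (c) uses a theorem from the recent preprint of Xu (2026), quoted there, and nothing else in this paper depends on it. For $d\le3$, the term in (b) is $o(k^{-1/2})$. To leading order, $k$-mixup then acts as ordinary mixup on finitely many closest pairs, weighted by the mean Gaussian flow.

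## 5 Conclusions and Future Work

For large $k$, a minimum-cost flow determines how many matches cross each gap. For smooth full-dimensional clusters with nondegenerate closest pairs, a local partial transport problem determines where they cross. Both reductions follow because the potentials are nearly constant on the inner points of each cluster.

Several questions remain. For closed manifolds, the excess and $\omega$ can have the same order, so our method gives the rate but no limit law, and for $d=2$ it loses a logarithm. We have not found the exact order for degenerate closest pairs, or the constant for $\mathcal R_k^{in}$ when $d=4$. The results are asymptotic, and their accuracy at the small batch sizes used in training is untested.

## References

- R. Ahuja, T. Magnanti, J. Orlin. *Network Flows*. Prentice Hall, 1993.
- M. Ajtai, J. Komlós, G. Tusnády. On optimal matchings. *Combinatorica* 4, 1984.
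- S. Boïté, J. Delon, K. Nadjahi. Expected batch optimal transport plans and consequences for flow matching. arXiv:2605.12174, 2026.
- L. Caffarelli, R. McCann. Free boundaries in optimal transport and Monge–Ampère obstacle problems. *Ann. of Math.* 171, 2010.
- A. Figalli. The optimal partial transport problem. *Arch. Ration. Mech. Anal.* 195, 2010.
- W. Ford. Quantitative uniqueness of Kantorovich potentials. arXiv:2603.29595, 2026.
- N. García Trillos, D. Slepčev. On the rate of convergence of empirical measures in ∞-transportation distance. *Canad. J. Math.* 67, 2015.
- M. Goldman, L. Koch, D. Trevisan. Large-scale regularity theory for optimal $p$-transport maps and application to concentration in the matching problem. arXiv:2611.25660, 2026.
- A. González-Sanz, G. Mordant, S. Sheng. Empirical optimal transport potentials: fast rates and a functional central limit theorem. arXiv:2608.00649, 2026.
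- [G] K. Greenewald, A. Gu, M. Yurochkin, J. Solomon, E. Chien. $k$-Mixup regularization for deep learning via optimal transport. *TMLR*, 2023. arXiv:2106.02933.
- S. Hundrieser, M. Klatt, T. Staudt, A. Munk. A unifying approach to distributional limits for empirical optimal transport. arXiv:2202.12790, 2022.
- J. Jeon. Sharp error asymptotics for expected batch optimal transport plans: the semidiscrete case. arXiv:2612.01230, 2026.
- H. Jylhä, T. Rajala. $L^\infty$ estimates in optimal mass transportation. *J. Funct. Anal.* 270, 2016.
- M. Klatt, A. Munk, Y. Zemel. Limit laws for empirical optimal solutions in random linear programs. *Ann. Oper. Res.* 315, 2022.
- J. Munkres. *Elementary Differential Topology*. Princeton, 1966.
- M. Sommerfeld, A. Munk. Inference for empirical Wasserstein distances on finite spaces. *J. R. Stat. Soc. B* 80, 2018.
- G. Stampacchia. Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Ann. Inst. Fourier* 15, 1965.
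- T. Staudt, S. Hundrieser, A. Munk. On the uniqueness of Kantorovich potentials. arXiv:2201.08316, 2022.
- M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81, 1995.
- Y. Xu. Random matching between distinct distributions in two dimensions. arXiv:2610.40509, 2026.
- H. Zhang, M. Cissé, Y. Dauphin, D. Lopez-Paz. mixup: Beyond empirical risk minimization. *ICLR*, 2018.

## A Proof of Proposition 3.2

Let $\nu$ be a probability measure on $[0,1]^d$ with density bounded above and below. In A.1 and A.2, constants depend only on $d$ and the ratio of these bounds. For a nonempty Borel set $E$, let $E^r$ be its closed $r$-neighborhood in the cube. The coarea formula and the relative isoperimetric inequality in the cube give

$$\nu(E^r)\ge\nu(E)+c\int_0^r\min\{\nu(E^t),1-\nu(E^t)\}^{1-1/d}\,dt.\tag{6}$$

In particular, if $\nu(E)\ge s>0$, $h>0$ and $s+h\le0.9$, then

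$$\nu(E^r)\ge s+h\quad\text{for } r=Chs^{1/d-1}.\tag{7}$$

Indeed, if (7) failed, the minimum in (6) would be at least $s/9$ on $[0,r]$, a contradiction for large $C$.

### A.1 A deterministic bound on potentials

Put $\psi(\varepsilon)=\varepsilon^{2/d}$ for $d\ge3$, and $\psi(\varepsilon)=\varepsilon\log(e/\varepsilon)$ for $d=2$, with $\psi(0)=0$.

**Lemma A.1.** *Let $\hat\nu_X,\hat\nu_Y$ be probability measures with finite supports $X,Y\subset[0,1]^d$, each within distance $w$ of $\nu$ in the Wasserstein metric $W_{2d}$. Suppose $u(x)-v(y)\le|x-y|^2$ on $X\times Y$ and, for some $\varepsilon\in[0,1]$,*

$$\hat\nu_Y(v\le t)\ge\hat\nu_X(u\le t)-\varepsilon\quad\text{for all }t\in\mathbb R.\tag{8}$$

*Then $\max u-\min v\le C(w+\psi(\varepsilon))$.*

*Proof.* Let $t_*=\max\{2\varepsilon,(2w)^{2d/3}\}>0$. If $t_*>0.3$, the trivial bound $\max u-\min v\le d$ suffices. So assume $t_*\le0.3$, which implies $w\le1$.

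*Step 1: quantiles.* Take $W_{2d}$-optimal maps $S_X,S_Y$ from $\nu$ to $\hat\nu_X,\hat\nu_Y$, with displacements $r_X(z)=|S_Xz-z|$ and $r_Y(z)=|S_Yz-z|$. Put

$$U=u\circ S_X,\quad V=v\circ S_Y,\quad U^-=U-3r_X^2,\quad V^+=V+3r_Y^2.$$

The triangle inequality gives

$$U^-(z)\le V^+(z')+3|z-z'|^2\quad\text{for all }z,z'.\tag{9}$$

For a function $W$ on the cube, let $q_W(s)=\inf\{t:\nu(W\le t)\ge s\}$, and write $q=q_V$. Passing to quantile functions preserves order and does not increase $L^d$ distances. So $e_X=q_U-q_{U^-}$ and $e_Y=q_{V^+}-q$ are nonnegative, with $L^d(0,1)$ norms at most $3w^2$. Hypothesis (8) gives $q(s)\le q_U(s+\varepsilon)$.

Let $h>0$ satisfy $h\ge\varepsilon$ and $s+2h\le0.9$. Apply (7) and (9) to $E=\{V^+\le q_{V^+}(s)\}$. This gives $q_{U^-}(s+2h)\le q_{V^+}(s)+Ch^2s^{2/d-2}$. Since $q(s+h)\le q_U(s+2h)$,

$$q(s+h)-q(s)\le Ch^2s^{2/d-2}+e_Y(s)+e_X(s+2h).\tag{10}$$

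*Step 2: doubling the mass.* For $t_*\le t\le0.3$, take $h=\max\{\varepsilon,\,wt^{1-3/(2d)}\}$. The definition of $t_*$ gives $h\le t/2$. Integrate (10) over $s\in[t/2,2t]$. The left side becomes

$$\int_{2t}^{2t+h}q-\int_{t/2}^{t/2+h}q\ \ge\ h\,(q(2t)-q(t)).$$

By Hölder's inequality, the right side is at most $C(h^2t^{2/d-1}+w^2t^{1-1/d})$. Therefore

$$q(2t)-q(t)\le C\big(\varepsilon t^{2/d-1}+wt^{1/(2d)}\big).$$

Sum this over $t=0.3\cdot2^{-j}$, from $j=0$ down to the value $t_0\in[t_*,2t_*)$. Since $t_0\ge2\varepsilon$, we get

$$q(0.6)-q(t_0)\le C(w+\psi(\varepsilon)).$$

*Step 3: the smallest scale.* Let $y_0$ minimize $v$. Then $U^-(z)\le\min v+2|z-y_0|^2$, so $q_{U^-}(s)\le\min v+Cs^{2/d}$. Choose $s\in[2t_0,3t_0]$ with $e_X(s)\le3w^2t_0^{-1/d}$. Then

$$q(t_0)\le q_U(s)\le\min v+Ct_0^{2/d}+3w^2t_0^{-1/d}\le\min v+C(\varepsilon^{2/d}+w^{4/3}).$$

With Step 2, this shows $\nu(V\le\min v+R)\ge0.6$ for $R=C(w+\psi(\varepsilon))$.

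*Step 4: symmetry.* The hypotheses also hold for $(Y,X,-v,-u)$. For (8), this follows by taking left limits in $t$ and then complements. Hence $\nu(U\ge\max u-R)\ge0.6$.

The two sets intersect in measure at least $0.2$, and $\int(r_X+r_Y)^2d\nu\le4w^2$. So their intersection contains a point where $U-V\le(r_X+r_Y)^2\le20w^2$. Thus $\max u-\min v\le2R+20w^2$. ∎

### A.2 The sampling error

The next estimate is standard, and we include its proof in the form we need. It follows the dyadic method of Ajtai et al. (1984), with a comparison of densities as in García Trillos and Slepčev (2015).

**Lemma A.2.** *The empirical measure $\hat\nu$ of $n\ge2$ i.i.d. points from $\nu$ satisfies $\|W_{2d}(\hat\nu,\nu)\|_{L^{2d}}\le C\delta_n$.*

*Proof.* First, if $g\nu$ is a probability measure and $|g-1|\le h$, then $W_\infty(g\nu,\nu)\le Ch$. This is trivial for $h>1/2$. Otherwise, take a closed set $E$ and put $t=\min\{\nu(E),1-\nu(E)\}$. Then $(g\nu)(E)\le\nu(E)+ht$. Until $\nu(E^r)$ reaches this value, the integrand in (6) is at least $t/2$. So $(g\nu)(E)\le\nu(E^{Ch})$, and Strassen's theorem proves the claim. By scaling, the same holds in a dyadic subcube, with an extra factor equal to its side length.

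Let $\nu_j=\sum_R\hat\nu(R)\,\nu(\cdot\mid R)$, where $R$ runs over the dyadic cubes of side $2^{-j}$. Condition on $R$ containing $n_R\ge1$ points. The density of $\nu_{j+1}(\cdot\mid R)$ relative to $\nu(\cdot\mid R)$ is constant on each child of $R$. By binomial moment bounds, its largest deviation from $1$ has $2d$-th moment at most $Cn_R^{-d}$. Consequently

$$\mathbb EW_{2d}^{2d}(\nu_j,\nu_{j+1})\le C2^{-2dj}\sum_R\mathbb E\Big[\frac{n_R}n\,n_R^{-d};\ n_R\ge1\Big]\le C2^{-2dj}(n2^{-dj})^{-d}.$$

For the last step, each expectation equals $\nu(R)\,\mathbb E(1+\mathrm{Bin}(n-1,\nu(R)))^{-d}$, which is at most $d!\,\nu(R)(n\nu(R))^{-d}$.

Also $\nu_0=\nu$ and $W_\infty(\nu_J,\hat\nu)\le\sqrt d\,2^{-J}$. Choose $2^J$ of order $n^{1/d}$. Minkowski's inequality gives the bound $C2^{-J}+Cn^{-1/2}\sum_{j<J}2^{j(d/2-1)}\le C\delta_n$. ∎

### A.3 Conclusion

Generate each sample point by drawing a cluster $i$, drawing a point of the cube, and applying $\Phi_i$. Fix $i$, and let $n=\#(X\cap K_i)$ and $n'=\#(Y\cap K_i)$. Since $\omega$ is bounded, we may discard the exponentially unlikely event $\min(n,n')<p_ik/2$.

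Each inner $x\in X\cap K_i$ with $u(x)\le t$ is matched to some $y\in Y\cap K_i$ with $v(y)\le t$. At most $N$ points of $X\cap K_i$ are not inner, and $|n-n'|\le N$. So the two empirical measures in the cube satisfy (8) with $\varepsilon=\min\{1,2N/n'\}$.

Divide $u$ and $v$ by the square of a positive Lipschitz constant for $\Phi_i$, and apply Lemma A.1. Conditioning on the cluster indices, Lemma A.2 gives $\mathbb Ew^2\le C\delta_k^2$. Theorem 3.3, whose proof does not use this appendix, gives $\mathbb E\varepsilon^2\le C/k$. Hence $\mathbb E\psi(\varepsilon)^2\le C\delta_k^2$. For $d\ge3$ this is Jensen's inequality, and for $d=2$ we use that $\varepsilon=0$ or $\varepsilon\ge1/k$. Summing over $i$ proves $\mathbb E\omega^2\le C\delta_k^2$.

For a smooth $d$-cluster, Taylor's formula in finitely many charts with convex domains gives

$$\operatorname{dist}(\lambda x+(1-\lambda)y,K_i)\le C|x-y|^2\quad\text{for }x,y\in K_i.$$

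On inner matches the right side is at most $C\omega$.

It remains to check that smooth $d$-clusters are $d$-regular. Take a $C^1$ triangulation (Munkres, 1966) and a spanning tree of its dual graph. Glue copies of the $d$-simplices only along the facets corresponding to tree edges. Attaching a simplex to a piecewise linear ball along one boundary facet gives another such ball, so the result is piecewise linearly homeomorphic to the cube.

The induced map from the cube onto $K_i$ is continuous and injective off a null set, and it is a $C^1$ embedding on each of finitely many simplices. It is therefore Lipschitz, with Jacobian bounded above and below. The pulled-back density is then bounded above and below too. ∎

## B Proof of Theorem 3.3

Let $R=1+\operatorname{diam}K$. We prove (a) with $7\eta$ in place of $\eta$, and we may take $\eta$ as small as we like.

*Short matches near a finite set.* In each cluster, choose a finite $\eta/(4R)$-dense net. Make the nets contain one closest pair for every two clusters. Join each ordered pair of points in a net by a finite chain in that cluster whose squared step lengths sum to at most $\eta$. This is possible because cutting a path of length $\ell$ into $n$ equal arcs gives a sum of at most $\ell^2/n$.

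Let $n\ge1$ bound the number of steps, and let $\mathcal C$ be the finite set of all net and chain points. Choose $r>0$, smaller than every gap between clusters, with $4nRr\le\eta$. We claim that, with probability at least $1-Ce^{-ck}$, each $z\in\mathcal C$ is within $r$ of both endpoints of some match $(x_z,y_z)$. Such a match is necessarily inner.

To see this, let $q>0$ be the least $\mu$-mass of a ball of radius $r/2$ centered in $\mathcal C$. Partition $K$ into finitely many cells of diameter at most $s$. By Hoeffding's inequality, with the stated probability each of these balls contains at least $qk/2$ points of $X$, and the cell counts of $X$ and $Y$ differ by at most $s^2k$ in total. Matching within cells as far as possible costs at most $s^2k(1+R^2)$. For small $s$, the optimal matching therefore has fewer than $qk/2$ matches longer than $r/2$. This proves the claim, and we work on this event.

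*Part (a).* Put $\tilde u(z)=\min_{y\in Y}\{v(y)+|z-y|^2\}$. This function is $2R$-Lipschitz on $K$, equals $u$ on $X$, and is at most $v$ on $Y$. For consecutive chain points $z,z'$,

$$\tilde u(z')\le v(y_z)+|z'-y_z|^2\le\tilde u(x_z)+|z'-y_z|^2\le\tilde u(z)+|z'-z|^2+4Rr.$$

So $\tilde u$ varies by at most $2\eta$ on each net and by at most $3\eta$ on each cluster. Thus $\omega\le3\eta$. Applying (3) to inner points within $r$ of a closest pair gives

$$\bar u_i-\bar u_j\le D_{ij}^2+4\eta,\qquad H_{ij}\le7\eta.$$

*Part (b).* The array $(N_{ij})$ is a flow for $B$. Its residual graph has every arc $i\to j$ with cost $D_{ij}^2$, and an additional arc $j\to i$ with cost $-D_{ij}^2$ whenever $N_{ij}>0$. A flow is optimal exactly when its residual graph has no negative simple cycle (Ahuja et al., 1993).

If $N_{ij}>0$, then (3) gives $D_{ij}^2\le\bar u_i-\bar u_j+3\eta$. So every residual arc $i\to j$, of either kind, costs at least $\bar u_i-\bar u_j-4\eta$. Every simple cycle thus costs at least $-4m\eta$. The possible cycle costs form a fixed finite set, so for small $\eta$ no residual cycle is negative.

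*Limits.* Minimum-cost flows contain no directed cycle, so each of their entries is at most $\|b\|_1$. Since $\mathbb E\|B\|_1^2\le Ck$ and $N\le k$ always, we get $\mathbb EN^2\le Ck$.

By the cycle criterion, a limit of minimum-cost flows is a minimum-cost flow. In the tie-free case, $F$ is therefore continuous, and it is positively homogeneous. With probability tending to one, $(N_{ij})/\sqrt k=F(B/\sqrt k)$, and this converges in law to $F(Z)$. The second moment bound gives convergence of the means. ∎

## C Proof of Theorem 3.4

*Upper bounds.* Fix a closest pair $(a,a')\in K_i\times K_j$, and write $a'-a=D\mathbf n$ with $|\mathbf n|=1$. For small $h$ define

$$E_h=\{x\in K_i:|x-a|^2\le h,\ (a-x)\cdot\mathbf n\le h\},$$
$$E_h'=\{y\in K_j:|y-a'|^2\le h,\ (y-a')\cdot\mathbf n\le h\}.$$

On $E_h\times E_h'$,

$$|x-y|^2-D^2=2D(a-x)\cdot\mathbf n+2D(y-a')\cdot\mathbf n+|(y-a')-(x-a)|^2\le(4D+4)h.$$

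Both sets have mass at least $ch^\gamma$, where $\gamma=d$, $(d+1)/2$ and $d/2$ in cases (a), (b) and (c) respectively. In case (a), $E_h$ contains the image under $\Phi_i$ of a relative ball of radius $ch$ in the cube.

In the smooth cases, take a $C^2$ chart at $a$, modeled on $\mathbb R^d$ or on a half-space. Since $a$ minimizes the distance to $a'$, each coordinate direction in which one can move both ways is orthogonal to $\mathbf n$ at $a$. By Taylor's formula, $E_h$ contains a coordinate box with side $c\sqrt h$ in these directions, and side $ch$ in the remaining direction if there is one. The same arguments apply to $E_h'$.

Take $h=tk^{-1/(2\gamma)}$. The binomial counts $\#(X\cap E_h)$ and $\#(Y\cap E_h')$ have means at least $ct^\gamma\sqrt k$. Since $\mathbb EN\le C\sqrt k$, both counts exceed $N$ with probability at least $1-Ct^{-\gamma}-o(1)$. Each then includes an inner point, and (3) gives

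$$H_{ij}\le(4D+4)h+2\omega.$$

By Proposition 3.2, $H=O_P(k^{-1/(2\gamma)}+\delta_k)$. This gives all three bounds.

*Lower bounds.* In each example, $\operatorname{dist}(x,K_2)\ge D+(a-x)\cdot\mathbf n$ on $K_1$. It follows that the set

$$\{x\in K_1:\operatorname{dist}(x,K_2)^2\le D^2+h\}$$

has mass at most $Ch^\gamma$. If $H\le h$, this set contains an endpoint of every crossing, hence at least $|B_1|$ sample points. For $h=tk^{-1/(2\gamma)}$ and any $s>0$, Markov's inequality bounds the probability of this by

$$\mathbb P(|B_1|\le s\sqrt k)+Ct^\gamma/s.$$

Let $k\to\infty$, then $t\to0$, then $s\to0$.

*Inner matches on spheres.* Here $|x-a|^2=2(a-x)\cdot\mathbf n$ on $K_1$, so the crossing endpoints in $K_1$ lie within $\sqrt{H/D}$ of $a$. Put $r=tk^{-1/(2d)}$. For large fixed $t$, they all lie within $r$ of $a$ with probability close to one. By Theorem 3.3(b), with probability tending to one the crossings all go in the same direction.

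On these events, sum $\chi(x)-\chi(y)$ over all matches, where $\chi(z)=(1-|z-a|/(2r))_+$. This gives

$$\frac N2\le\Big|\sum_X\chi-\sum_Y\chi\Big|+\frac{\sqrt{H_{11}}}{2r}\,\#\{z\in X\cup Y:|z-a|\le2r\}.$$

The ball has mass $O(k^{-1/2})$. So the first term is $O_P(k^{1/4})$, and the count is $O_P(\sqrt k)$. Since $N\asymp_P\sqrt k$, the ratio $k^{-1/d}/H_{11}$ is bounded in probability. The reverse bound is Proposition 3.2. ∎

## D Proofs of Lemma 3.5 and Theorem 3.6

### D.1 Proof of Lemma 3.5

Positivity of $Q$ means that $P'>0$ and $P>(P')^{-1}$. Put $\tilde P=(P')^{1/2}P(P')^{1/2}>I$ and $\tilde T=(P')^{1/2}T(P')^{1/2}$. The first equation of (4) becomes

$$\theta\tilde T^2+(1-\theta)\tilde T=\tilde P.$$

For each eigenvalue $e_l>1$ of $\tilde P$, the equation $\theta t^2+(1-\theta)t=e_l$ has exactly one positive root $t_l(\theta)$. It lies in $(1,e_l)$ and decreases continuously in $\theta$. So for each $\theta$ there is a unique positive definite solution $\tilde T$, and it satisfies $\tilde T<\tilde P$, that is, $G>0$.

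The second equation reads

$$\theta=\frac{\rho(a')}{\rho(a)\det P'}\prod_lt_l(\theta).$$

Its right side is continuous, decreasing, and bounded between positive constants. Hence it has exactly one solution. ∎

### D.2 Proof of Theorem 3.6

**Step 1: the limit problem.** On the half-space, let

$$\mathfrak m=\frac{\rho(a)}{2D}\,ds\,d\tau,\qquad\mathfrak m'=\frac{\rho(a')}{2D}\,ds'\,d\tau',\qquad\mathsf c(\xi,\xi')=Q(s,s')+\tau+\tau'.$$

Fix $z\ge0$ and omit it from the notation. Since $\int_{\mathbb R^{d-1}}(1-|s|^2)_+\,ds=2|\mathbb B^{d-1}|/(d+1)$, we have $\mathfrak m(A)=\kappa\Lambda^{(d+1)/2}=z$.

The map $\Psi(s,\tau)=(Ts,\tau/\theta)$ sends $A$ onto $A'$. By the second equation of (4), it sends $\mathfrak m$ to $\mathfrak m'$. Let $\pi^*$ be the coupling of $\mathfrak m|_A$ and $\mathfrak m'|_{A'}$ induced by $\Psi$.

The first equation of (4) gives $g'(s')=\Lambda/(1+\theta)-s'\cdot(P'-T^{-1})s'$. Hence

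$$Q(s,s')+g(s)+g'(s')=\Lambda+|T^{-1/2}(s'-Ts)|^2.\tag{11}$$

Using $\tau+(g-\tau)_+=g+(\tau-g)_+$, we obtain

$$\mathsf c+(g-\tau)_++(g'-\tau')_+=\Lambda+\mathsf e,\qquad\mathsf e:=|T^{-1/2}(s'-Ts)|^2+(\tau-g)_++(\tau'-g')_+.\tag{12}$$

The function $\mathsf e$ is nonnegative and vanishes $\pi^*$-almost everywhere.

**Step 2: other clusters do not interfere.** Call $(i,l)$ *blocked* if $D_{il}^2>D_{ir}^2+D_{rl}^2$ for some $r$. A minimum-cost flow vanishes on blocked pairs. If $(i,j)$ is blocked, then $N_{ij}=0$ with probability tending to one, and there is nothing to prove. So assume it is not blocked.

Let $l\ne i,j$, and suppose $(a,a'')$ is a closest pair of $K_i\times K_l$. Both $a'$ and $a''$ lie on the outward normal ray at $a$, and they are distinct. If $a''$ came first, then $D_{ij}\ge D_{il}+D_{lj}$, and $(i,j)$ would be blocked. So $a'$ comes first, and $(i,l)$ is blocked.

Thus $\operatorname{dist}(a,K_l)>D_{il}$ for every unblocked $(i,l)$ with $l\ne i,j$. The same argument applies at $a'$. By Theorem 3.3, there are fixed neighborhoods of $a$ and $a'$ for which the following holds with probability tending to one:

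$(*)$ Every point of $X$ near $a$, and every point of $Y$ near $a'$, is either inner or an endpoint of a match in $K_i\times K_j$.

**Step 3: compactness.** Put $\mathsf c_k=(|x-y|^2-D^2)/h$. Expanding (5) shows that $\mathsf c_k\to\mathsf c$ locally uniformly in $(\xi,\xi')$. By nondegeneracy, for $(x,y)$ in a fixed neighborhood of $(a,a')$,

$$\mathsf c_k\ge c\,(|s|^2+|s'|^2+\tau+\tau').\tag{13}$$

Theorem 3.4(b) gives $H_{ij}=O_P(h)$. By uniqueness of the closest pair and (13), all matches in $K_i\times K_j$ have coordinates of size $O_P(1)$.

Each change of variables in (5) has Jacobian $h^{(d+1)/2}/(2D)=k^{-1/2}/(2D)$. Give every sample point mass $k^{-1/2}$. Then the rescaled points of $X$ near $a$ converge vaguely in probability to $\mathfrak m$: for each test function, the mean converges and the variance is $O(k^{-1/2})$. Likewise, the points of $Y$ near $a'$ converge to $\mathfrak m'$. Also $z_k=O_P(1)$, and $\omega/h\to0$ in probability by Proposition 3.2.

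It now suffices to prove (a)–(c) along deterministic sequences of outcomes in which $z_k$ and $H_{ij}/h$ are bounded, $(*)$ holds, and these three convergences hold. Indeed, if a conclusion failed by a fixed amount with probability bounded away from zero along a subsequence, we could choose such outcomes inside the failure events.

Let $\pi_k$ put mass $k^{-1/2}$ on the coordinates of each match in $K_i\times K_j$. Passing to a further subsequence, assume that $z_k\to z$ and $\pi_k\to\pi$ weakly. Then $\pi$ has mass $z$, and its marginals satisfy $\pi_1\le\mathfrak m$ and $\pi_2\le\mathfrak m'$.

**Step 4: the limit is optimal.** Define

$$U_k(x)=\frac{\bar u_i-u(x)}h,\qquad V_k(y)=\frac{v(y)-\bar u_j+\omega}h,\qquad\Lambda_k=\frac{\bar u_i-\bar u_j+\omega-D^2}h.$$

By (2), $U_k$ and $V_k$ are nonnegative, and they are at most $\omega/h$ at inner points. By (1), on $(X\cap K_i)\times(Y\cap K_j)$,

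$$\mathsf c_k+U_k+V_k\ge\Lambda_k,\quad\text{with equality on matches.}\tag{14}$$

Take any $N_{ij}$ disjoint pairs in $X\times Y$ with bounded coordinates. By $(*)$, each point used is either inner or an endpoint of an actual match in $K_i\times K_j$. So the sum of $U_k+V_k$ over these pairs exceeds its sum over the actual matches by at most $2N_{ij}\omega/h$. By (14),

$$\sum_{\text{actual}}\mathsf c_k\le\sum_{\text{new pairs}}\mathsf c_k+2N_{ij}\,\omega/h.\tag{15}$$

To choose the new pairs, divide $A$ into finitely many small cells $E$ with null boundaries. Pair points of $X$ in $E$ with points of $Y$ in $\Psi(E)$ as far as possible. Both counts are $(\mathfrak m(E)+o(1))\sqrt k$, so this produces $N_{ij}+o(\sqrt k)$ pairs. Reach exactly $N_{ij}$ by deleting pairs, or by adding pairs from a larger bounded region. Divide (15) by $\sqrt k$, let $k\to\infty$, and then refine the cells. We obtain $\int\mathsf c\,d\pi\le\int\mathsf c\,d\pi^*$.

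Integrate (12) against $\pi$ and against $\pi^*$, and subtract:

$$\int\mathsf e\,d\pi+\int(g-\tau)_+\,d(\mathfrak m-\pi_1)+\int(g'-\tau')_+\,d(\mathfrak m'-\pi_2)=\int\mathsf c\,d\pi-\int\mathsf c\,d\pi^*\le0.$$

The three terms on the left are nonnegative, so they all vanish. Thus $\pi_1=\mathfrak m$ on $\{\tau<g\}$, and this set already has mass $z$. Hence $\pi_1=\mathfrak m|_A$, and likewise $\pi_2=\mathfrak m'|_{A'}$. This proves (c). Also $\mathsf e=0$ on the support of $\pi$.

**Step 5: the longest match.** By $(*)$ and Step 4, the inner points of $X$ converge vaguely to $\mathfrak m|_{A^c}$. So every point $(s,g(s)_+)$ is a limit of inner points of $X$. Likewise, every $(s',g'(s')_+)$ is a limit of inner points of $Y$. Apply (14) to inner points tending to $(0,g(0))$ and $(0,g'(0))$. This gives

$$\limsup\Lambda_k\le g(0)+g'(0)=\Lambda.$$

Every match has $\mathsf c_k\le\Lambda_k$, so $\limsup H_{ij}/h\le\Lambda$. If $z=0$, this proves (a), and (13) proves (b).

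Now let $z>0$. On the support of $\pi$ we have $s'=Ts$ and $\mathsf e=0$, so (12) gives $\mathsf c\ge\Lambda-(1+1/\theta)g(s)$. The marginal $\mathfrak m|_A$ charges points where $g(s)$ is arbitrarily small. Hence $\liminf H_{ij}/h\ge\Lambda$. This proves (a), and it also shows $\Lambda_k\to\Lambda$.

**Step 6: no exceptional matches.** Take any sequence of matches in $K_i\times K_j$. Since $0\le U_k,V_k\le\Lambda_k$ on matches, along a subsequence their coordinates tend to some $(\xi,\xi')$, and their values of $U_k,V_k$ tend to some $U,V\ge0$. By (14), $\mathsf c(\xi,\xi')+U+V=\Lambda$.

If $g(s)\ge0$, apply (14) to the same $X$-endpoints and to inner points of $Y$ tending to $(Ts,g'(Ts))$. This gives

$$Q(s,Ts)+\tau+g'(Ts)+U\ge\Lambda,$$

which by (11) says that $U\ge g(s)-\tau$. So $U\ge(g(s)-\tau)_+$, an inequality that is trivial when $g(s)<0$. Symmetrically, $V\ge(g'(s')-\tau')_+$. Now (12) forces $\mathsf e(\xi,\xi')=0$, which proves (b).

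The limit laws follow from (a) and Theorem 3.3. For two clusters, with probability tending to one only one direction is used and $N=|B_1|$. Exchanging the clusters replaces $(\theta,T)$ by $(1/\theta,T^{-1})$. It leaves $\kappa$ unchanged, because $\mathfrak m(A)=\mathfrak m'(A')$. ∎

## E Proof of Theorem 4.1

*Part (a).* The function $\Gamma$ is continuous on the compact set $K\times K$. By uniqueness of the closest pairs, on the event of Theorem 3.3 its values on the matches in $K_i\times K_j$ differ from $\Gamma(a_{ij},a_{ji})$ by an amount that tends to zero with $\eta$. The complementary event contributes $O(\sqrt k\,e^{-ck})$ to $\sqrt k\,\mathcal R_k^{cross}$. Use $\mathbb EN_{ij}/\sqrt k\to\mathbb EF_{ij}(Z)$, and then let $\eta\to0$.

*Part (b).* We have $\mathbb E\lambda=1/2$ and $\mathbb E\lambda(1-\lambda)=\alpha/(2(2\alpha+1))$. So Taylor's formula gives, uniformly for $x,y\in K_i$,

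$$\Gamma(x,y)=-\frac\alpha{4(2\alpha+1)}(x-y)\cdot(\nabla L_i(x)-\nabla L_i(y))+o(|x-y|^2).\tag{16}$$

In particular $|\Gamma|\le C|x-y|^2$ on $K_i\times K_i$, and it suffices to bound the cost of the inner matches.

Use the event and the quantities $n,n',w$ of Appendix A.3, and let $n_0$ count the inner matches in $K_i$. The uniform measures on $X\cap K_i$ and $Y\cap K_i$ have a coupling of quadratic cost at most $Cw^2$. Multiply it by $n_0$, and delete all mass that involves a non-inner point. This deletes at most $(n-n_0)+(n'-n_0)\le N$. Each point now carries mass at most one. So we can add mass at most $N$ to obtain a coupling of the counting measures on the inner points.

The integral of $u(x)-v(y)$ against any such coupling equals the cost of the inner matches in $K_i$. Bound the integrand by $|x-y|^2$ on the retained mass and by $\omega$ on the added mass. The cost is then at most $Ckw^2+N\omega$. By Cauchy–Schwarz,

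$$|\mathcal R_k^{in}|\le C(\delta_k^2+k^{-1/2}\delta_k)\le C\delta_k^2.$$

*Part (c).* We use the following result of Xu (2026, Section 1.5). For $d\ge5$ there is a constant $\beta_d>0$ such that, for two independent $k$-samples from any compactly supported density $\rho$ on $\mathbb R^d$,

$$k^{2/d-1}\,\mathbb E\min_\sigma\sum_l|x_l-y_{\sigma(l)}|^2\to\beta_d\int\rho^{1-2/d}.$$

Choose a compactly supported $C^1$ vector field $\zeta$ that equals $\nabla L_i$ near each $K_i$. For small $|t|$, the map $\mathrm{id}+t\zeta$ is a diffeomorphism. Let $C_k(t)$ be the optimal average matching cost after applying it to both batches. Xu's theorem and a change of variables give

$$k^{2/d}\,\mathbb EC_k(t)\to J(t):=\beta_d\int\rho^{1-2/d}\det(I+t\nabla\zeta)^{2/d}.$$

Let $I_k$ be the average of $(x-y)\cdot(\zeta(x)-\zeta(y))$ over the original matches. Using the original matching as a competitor gives

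$$C_k(t)\le(1+Ct^2)\,C_k(0)+2tI_k.$$

Take expectations, multiply by $k^{2/d}$, and let $k\to\infty$. Letting $t\to0$ from each side then shows that

$$k^{2/d}\,\mathbb EI_k\to\tfrac12J'(0)=\frac{\beta_d}d\sum_i\int_{K_i}\rho^{1-2/d}\,\Delta L_i.$$

The crossings contribute $O(k^{-1/2})=o(k^{-2/d})$ to $\mathbb EI_k$. The remainders in (16) contribute $o(k^{-2/d})$ to $\mathcal R_k^{in}$, by Theorem 3.3(a) and the bound $\mathbb EC_k(0)=O(k^{-2/d})$. Summing (16) over the inner matches proves (c). ∎
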